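\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{assum}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rema}[theorem]{Remark}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\RC}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the exactness of SDP relaxations\\
for quadratic programs on bipartite graphs}
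\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Azuma, Fukuda, Kim and Yamashita proved that, under regularity assumptions,
the semidefinite (SDP) relaxation of a quadratically constrained quadratic
program (QCQP) is exact if its sparsity graph is bipartite and every dual
feasible slack matrix is positive on the edges. Their proof uses a rank theorem
for connected graphs and a perturbation argument for disconnected ones. We
replace both by one inequality. It shows that every optimal matrix agrees with
an explicit matrix of rank at most one in all the entries that occur in the
objective function and the linear constraints. Connected and disconnected
graphs are treated at once, under a weaker assumption. The only theorem quoted
is the minimax theorem, which supplies strong duality.
\end{abstract}

\noindent
{\bf Key words.} Quadratically constrained quadratic programs, Exact
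semidefinite relaxations, Bipartite graph, Complementary slackness.

\medskip\noindent
{\bf AMS Classification.} 90C20, 90C22, 90C26.

\section{Introduction}\label{sec:intro}

Let $Q^0,\dots,Q^m$ be real symmetric $n\times n$ matrices and let
$\bb\in\mathbb{R}^m$. This paper concerns the quadratically constrained
quadratic program (QCQP)
\begin{equation}\label{eq:P}\tag{$\mathcal{P}$}
 \min\ \x^\T Q^0\x \quad\text{s.t.}\quad \x^\T Q^p\x\le b_p\quad(p=1,\dots,m)
\end{equation}
in the variable $\x\in\mathbb{R}^n$. Its semidefinite (SDP) relaxation and the
corresponding dual are
\begin{align}
 &\min\ Q^0\bullet X &&\text{s.t.}\quad
   Q^p\bullet X\le b_p\quad(p=1,\dots,m),\quad X\succeq O,
   \label{eq:PR}\tag{$\mathcal{P}_R$}\\
 &\max\ -\bb^\T\y &&\text{s.t.}\quad
   S(\y):=Q^0+\sum_{p=1}^m y_pQ^p\succeq O,\quad \y\ge\zero,
   \label{eq:DR}\tag{$\mathcal{D}_R$}
\end{align}
where $M\bullet X=\sum_{i,j}M_{ij}X_{ij}$. The relaxation is \emph{exact} if it
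has an optimal solution of the form $\x\x^\T$. The vector $\x$ is then optimal
for \eqref{eq:P}.

One line of work derives exactness from the signs of the data.
Zhang~\cite{Zhang} and Kim and Kojima~\cite{KK03} treated problems with
nonpositive off-diagonal data by passing from $X$ to the vector with entries
$\sqrt{X_{ii}}$. Sojoudi and Lavaei~\cite{SL} attached signs to these square
roots, and so covered further sign patterns on the sparsity graph. Their
condition is also a building block in recent work of Kojima, Kim and
Arima~\cite{KKA}. These results require the data to be \emph{sign-definite}:
for each $i\ne j$, no two of $Q^0_{ij},\dots,Q^m_{ij}$ have opposite signs.

A second line bounds the rank of an optimal $X$ through the rank of $S(\y)$.
It includes the work of Lavaei and Low~\cite{LL} on power networks, Bose et
al.~\cite{BGCL} on acyclic graphs, Burer and Ye~\cite{BY} on diagonal QCQPs,
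and Azuma et al.~\cite{AFKYforest} on forests. In this way Azuma, Fukuda, Kim
and Yamashita~\cite{AFKY} obtained a theorem for bipartite graphs that does not
require sign-definiteness (Theorem~\ref{thm:AFKY} below). For a connected
graph, they combine strong duality~\cite{KK21}, a result of Grone, Loewy and
Pierce~\cite{GLP} that gives $\rank S(\y)\ge n-1$, and Sylvester's inequality.
For a disconnected graph, they join the components by a Laplacian perturbation
of $Q^0$ and prove two lemmas that carry exactness to the limit. We are not
aware of a different proof in the literature.

Our contributions are the following.
\begin{itemize}
\item We prove the theorem of \cite{AFKY} without a rank bound, a perturbation
or a distinction between connected and disconnected graphs. The signed square
roots are taken from \cite{KK03,SL,Zhang}, where they are compared with $X$ on
each data matrix separately. We compare them with $X$ on the optimal slack
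matrix alone. Complementary slackness then forces $X_{ij}=x_ix_j$ on every
edge, so the signs of the individual data matrices do not matter.
\item The same proof gives slightly more. It removes the dual interior point
assumed in \cite{AFKY} for disconnected graphs, and it reads a solution of
\eqref{eq:P} from the diagonal of any optimal solution of \eqref{eq:PR}.
\end{itemize}

The next instance separates the two proofs. It satisfies the hypotheses of the
theorem, but its optimal slack matrix has rank $n-2$ and its relaxation has an
optimal solution of rank two.

\begin{example}\label{ex:running}
Take $n=4$, $m=2$, $b_1=b_2=6$, and the block diagonal matrices
$Q^0=\diag(A,A)$, $Q^1=\diag(2B,B)$, $Q^2=\diag(B,2B)$, where
\[
 A=\begin{bmatrix}-3&-1\\-1&-3\end{bmatrix},\qquad
 B=\begin{bmatrix}2&1\\1&2\end{bmatrix}.
\]
\end{example}

Section~\ref{sec:prelim} fixes notation and states the theorem of \cite{AFKY}.
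Section~\ref{sec:main} contains the proof and its consequences.
Section~\ref{sec:examples} works out Example~\ref{ex:running} and shows that
our boundedness assumption cannot be omitted. Section~\ref{sec:conclusion}
closes the paper.

\section{Preliminaries}\label{sec:prelim}

The notation $M\succeq N$ means that $M-N$ is positive semidefinite, and
inequalities between vectors are entrywise. We write $O$, $I$ and $\tr M$ for
the zero matrix, the identity matrix and the trace of $M$.

\subsection{Aggregated sparsity pattern}

The aggregated sparsity pattern graph $G(\VC,\EC)$ of \eqref{eq:P} has
$\VC=\{1,\dots,n\}$ and
\[
 \EC=\{(i,j)\in\VC\times\VC \mid i\ne j,\ (Q^0_{ij},\dots,Q^m_{ij})\ne\zero\}.
\]
Thus $\EC$ contains both orientations of each edge, and every $Q^p$ and every
$S(\y)$ vanishes outside $\EC$ and the diagonal. The graph is \emph{bipartite}
with parts $\LC$ and $\RC$ if $\VC$ is the disjoint union of these sets and
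each edge has one end in each of them.

\subsection{The known conditions for bipartite structures}

For each edge $(k,\ell)\in\EC$, consider the system
\begin{equation}\label{eq:system}
 \y\ge\zero,\qquad S(\y)\succeq O,\qquad S(\y)_{k\ell}\le0.
\end{equation}
The following statement combines the connected and the disconnected versions
of the main theorem of \cite{AFKY}.

\begin{theorem}[{\cite[Theorems 3.5 and 4.4]{AFKY}}]\label{thm:AFKY}
Let $G$ be bipartite, let \eqref{eq:system} be infeasible for every
$(k,\ell)\in\EC$, and let \eqref{eq:PR} and \eqref{eq:DR} have optimal
solutions. Then \eqref{eq:PR} is exact in each of the following cases:
\begin{enumerate}
\item[(a)] \eqref{eq:PR} has a bounded feasible set;
\item[(b)] \eqref{eq:DR} has a bounded optimal set, and $G$ is connected;
\item[(c)] \eqref{eq:DR} has a bounded optimal set and an interior feasible
point.
\end{enumerate}
\end{theorem}

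\section{Exact SDP relaxations with arbitrary bipartite structures}
\label{sec:main}

We work under one assumption, which holds in all three cases of
Theorem~\ref{thm:AFKY}.

\begin{assum}\label{assum}
The optimal sets of \eqref{eq:PR} and \eqref{eq:DR} are nonempty, and at least
one of them is bounded.
\end{assum}

Its only role is to provide an optimal pair that satisfies complementary
slackness. This is a classical fact of convex duality and has nothing to do
with $G$; see \cite[Theorem~30.4]{Rock} or \cite{KK21}. A reader who knows it
can go directly to section~\ref{ssec:main}. We include a proof to keep the
paper self-contained. The idea of deriving duality from a zero-sum game goes
back to Dantzig~\cite{Dantzig}; see \cite{Dimou,EITT} for conic and
semidefinite versions. We use the minimax theorem in the following form
\cite[Corollary~37.6.2]{Rock}: \emph{a bilinear function on the product of two
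nonempty compact convex sets in Euclidean spaces has a saddle point.}

\begin{lemma}\label{lem:slack}
Under Assumption~\ref{assum}, all optimal solutions $X^*$ of \eqref{eq:PR} and
$\y^*$ of \eqref{eq:DR} satisfy $S(\y^*)\bullet X^*=Q^0\bullet X^*+\bb^\T\y^*=0$.
\end{lemma}

\begin{proof}
Feasibility gives $0\le S(\y^*)\bullet X^*\le Q^0\bullet X^*+\bb^\T\y^*$. If the
lemma fails, we can therefore choose a number $b_0$ with
$-\bb^\T\y^*<b_0<Q^0\bullet X^*$. Take a saddle point of
\[
 \sum_{p=0}^m w_p\,(Q^p\bullet Z-\tau b_p),
\]
minimized over $Z\succeq O$, $\tau\ge0$ with $\tr Z+\tau=1$, and maximized over
$(w_0,\w)$ in the unit simplex of $\mathbb{R}^{1+m}$. If $\gamma$ is its value,
the saddle point inequalities read
\[
 Q^p\bullet Z-\tau b_p\le\gamma\quad(p=0,\dots,m),\qquad
 \sum_{p=0}^m w_pQ^p\succeq\gamma I,\qquad
 -\sum_{p=0}^m w_pb_p\ge\gamma .
\]

Suppose that $\gamma\le0$. Then $\tau=0$, as otherwise $Z/\tau$ would be primal
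feasible with value at most $b_0$. So $Z\ne O$, and for all $t\ge0$ the matrix
$X^*+tZ$ is primal feasible with value at most $Q^0\bullet X^*+t\gamma$. Hence
$\gamma=0$ and the primal optimal set is unbounded.

Suppose that $\gamma\ge0$. Then $w_0=0$, as otherwise $\w/w_0$ would be dual
feasible with value at least $b_0$. So $\w\ne\zero$, and for all $t\ge0$ the
vector $\y^*+t\w$ is dual feasible with value at least $-\bb^\T\y^*+t\gamma$.
Hence $\gamma=0$ and the dual optimal set is unbounded.

Either way $\gamma=0$, so both cases apply and both optimal sets are unbounded.
This contradicts Assumption~\ref{assum}.
\end{proof}

\subsection{Main result}\label{ssec:main}

The next theorem contains Theorem~\ref{thm:AFKY}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{assum} hold, let $G$ be bipartite with parts $\LC$ and
$\RC$, and let \eqref{eq:system} be infeasible for every $(k,\ell)\in\EC$. For
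any optimal solution $X^*$ of \eqref{eq:PR}, define
\begin{equation}\label{eq:x}
 x_i=\sqrt{X^*_{ii}}\quad(i\in\LC),\qquad x_i=-\sqrt{X^*_{ii}}\quad(i\in\RC).
\end{equation}
Then $\x\x^\T$ is optimal for \eqref{eq:PR}. In particular, \eqref{eq:PR} is
exact.
\end{theorem}

\begin{proof}
Let $\y^*$ be optimal for \eqref{eq:DR}, and put $S=S(\y^*)$ and
$D=X^*-\x\x^\T$. The diagonal of $D$ is zero. On each edge $(i,j)$ we have
$S_{ij}>0$, because $\y^*$ does not solve \eqref{eq:system}, and
$D_{ij}=X^*_{ij}+\sqrt{X^*_{ii}X^*_{jj}}\ge0$, because $i$ and $j$ lie in
different parts and $X^*\succeq O$. By Lemma~\ref{lem:slack} and $S\succeq O$,
\begin{equation}\label{eq:key}
 0\ \le\ \sum_{(i,j)\in\EC}S_{ij}D_{ij}
  \ =\ S\bullet X^*-\x^\T S\x\ =\ -\x^\T S\x\ \le\ 0 .
\end{equation}
So $D$ vanishes on $\EC$ as well as on the diagonal. Therefore
$Q^p\bullet\x\x^\T=Q^p\bullet X^*$ for $p=0,\dots,m$, and $\x\x^\T$ is feasible
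and optimal.
\end{proof}

\subsection{Consequences of the proof}

For connected graphs, the argument in \cite{AFKY} shows more than its
statement: every optimal matrix has rank at most one. This too follows from
\eqref{eq:key}.

\begin{coro}\label{cor:connected}
If $G$ is connected in Theorem~\ref{thm:main}, then $X^*=\x\x^\T$.
\end{coro}

\begin{proof}
By \eqref{eq:key} we have $\x^\T S\x=0$, so $S\x=\zero$. If $x_i=0$, then
$\sum_{j:(i,j)\in\EC}S_{ij}x_j=0$. The neighbors of $i$ lie in one part, so no
two terms have opposite signs, and $x_j=0$ for every neighbor $j$. By
connectivity, either $\x=\zero$, in which case $X^*=O$, or $\x$ has no zero
entry. In the second case $[X^*_{ij}/(x_ix_j)]$ is the Gram matrix of unit
vectors $\uu_1,\dots,\uu_n$, and $\uu_i^\T\uu_j=1$ on every edge. These vectors
are therefore all equal, which gives $X^*_{ij}=x_ix_j$ for all $i,j$.
\end{proof}

\begin{rema}[Other sign patterns]\label{rem:signs}
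Under Assumption~\ref{assum}, it is enough to have one dual optimal $\y^*$ and
signs $s_i\in\{\pm1\}$ such that $s_is_jS(\y^*)_{ij}<0$ on $\EC$, whether or
not $G$ is bipartite. With $x_i=s_i\sqrt{X^*_{ii}}$, the terms in
\eqref{eq:key} become $S_{ij}X^*_{ij}+|S_{ij}|\sqrt{X^*_{ii}X^*_{jj}}\ge0$, and
the rest of the proof is unchanged. If $G$ is a forest and $S(\y^*)_{ij}\ne0$
on $\EC$, such signs can be chosen vertex by vertex along each tree. This
recovers the forest theorem of \cite{AFKYforest}.
\end{rema}

\begin{rema}[Second-order cone relaxation]\label{rem:socp}
In the setting of Theorem~\ref{thm:main}, weaken $X\succeq O$ in \eqref{eq:PR}
to $X_{ii}\ge0$ for $i\in\VC$ and $X_{ij}^2\le X_{ii}X_{jj}$ for
$(i,j)\in\EC$. If $X$ is feasible for this weaker problem, and $\x$ and $D$ are
formed from $X$ as above, then
\[
 0\le\sum_{(i,j)\in\EC}S_{ij}D_{ij}\le S\bullet X\le Q^0\bullet X+\bb^\T\y^*.
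\]
By Lemma~\ref{lem:slack}, its optimal value is thus $-\bb^\T\y^*$ as well. At
an optimal $X$ the right-hand side is zero, so $D$ vanishes on $\EC$ and $\x$
again solves \eqref{eq:P}.
\end{rema}

\section{Examples}\label{sec:examples}

Both instances below have the edges $\{1,2\}$ and $\{3,4\}$, and we take
$\LC=\{1,3\}$ and $\RC=\{2,4\}$.

\subsection{Example~\ref{ex:running}}

The data are not sign-definite, since $Q^0_{12}<0<Q^1_{12}$. The two blocks of
$S(\y)$ are $A+tB$ with $t=2y_1+y_2$ and $t=y_1+2y_2$. The eigenvalues of
$A+tB$ are $t-2$ and $3t-4$. It is therefore positive semidefinite exactly when
$t\ge2$, and its off-diagonal entry $t-1$ is then positive. Hence
\eqref{eq:system} is infeasible for both edges.

The unique dual optimal solution is $\y^*=(2/3,2/3)^\T$, with value $-8$, and
$\rank S(\y^*)=2$. With $\uu=(1,-1)^\T$, the matrix
$X^*=\diag(\uu\uu^\T,\uu\uu^\T)$ is primal feasible with value $-8$. So
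Assumption~\ref{assum} holds, and $X^*$ is an optimal solution of rank two.
Formula \eqref{eq:x} turns it into the optimal solution $\x=(1,-1,1,-1)^\T$ of
\eqref{eq:P}.

\subsection{An instance with two unbounded optimal sets}

Boundedness cannot be deleted from Assumption~\ref{assum}. Write
$g=x_1(x_1+x_2)$ and consider
\[
 \begin{array}{rl}
 \min & (x_1+x_2)^2+(x_3+x_4)^2\\[2pt]
 \text{s.t.} & (x_1+x_2)^2\le0,\quad g-x_3^2\le-1,\quad g-x_4^2\le-1,\quad
 g-x_3x_4\le0 .
 \end{array}
\]
The leading $2\times2$ block of $S(\y)$ represents the form
$(1+y_1)(x_1+x_2)^2+(y_2+y_3+y_4)\,g$. For $\y\ge\zero$, this form is positive
semidefinite only if $y_2=y_3=y_4=0$. The dual feasible points are thus
$(y_1,0,0,0)^\T$ with $y_1\ge0$. All are optimal, and they have
$S(\y)_{12}=1+y_1>0$ and $S(\y)_{34}=1>0$.

The first constraint forces $g=0$ in \eqref{eq:P}, and likewise
$X_{11}+X_{12}=0$ in \eqref{eq:PR}. It follows that \eqref{eq:P} has optimal
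value $4$, while \eqref{eq:PR} attains its optimal value $2$ at
$\diag(0,0,1,1)$. The relaxation is not exact, although every hypothesis of
Theorem~\ref{thm:main} other than boundedness holds.

\section{Concluding remarks}\label{sec:conclusion}

We have derived the bipartite exactness theorem of \cite{AFKY} from
complementary slackness and inequality \eqref{eq:key}. Exactness does not
require a given optimal matrix to have rank one. It is enough that a matrix
$\x\x^\T$ agrees with it on the diagonal and on the edges, and this can be
shown without connectivity. The same inequality covers the forest theorem and
the second-order cone relaxation (Remarks~\ref{rem:signs} and~\ref{rem:socp}).

\end{document}
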